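# Minimax Evaluation of Natural Stochastic Policies under Heterogeneous Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural stochastic policy modifies the behavior policy that generated the data. Kallus and Uehara showed that, in a Markov decision process, its value can be estimated from $n$ trajectories with asymptotic mean squared error at most $CC'/n$, where $C$ and $C'$ bound the action and state density ratios. This is the same order as for a pre-specified policy. Their analysis assumes that all subjects share one behavior policy. We determine the price of dropping this assumption, which is unnecessary for pre-specified policies. When each subject has its own behavior policy and acts repeatedly in every context, the overlap constants move into the exponent. The minimax mean squared error is $n^{-1/(CC')+o(1)}$ for tilting policies and $n^{-1/C'+o(1)}$ for modified treatment policies. The lower bounds hold in a known environment, for arbitrarily long trajectories, and with any $\omega(\log n)$ number of behavior policies. With $o(\log n)$ behavior policies the parametric exponent returns. We give an explicit estimator attaining the exponents, and we find the exact exponent for discounted values.

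## 1 Introduction

Offline reinforcement learning in health and social science uses data pooled from many subjects, who differ in their habits. One patient exercises daily and another rarely. One physician switches treatments readily and another hardly ever. Off-policy evaluation (OPE) of a pre-specified policy can largely ignore such differences. If all subjects face the same Markov environment, their transitions can be pooled, whoever generated them (Nachum et al., 2019; Chen et al., 2020).

Natural stochastic policies are defined relative to what a subject would otherwise do, for example by multiplying the odds of treatment or by adding ten minutes of exercise. Kallus and Uehara (2020) studied two such families, *tilting policies* and *modified treatment policies*. They found that the efficiency bound keeps the order it has for pre-specified policies, so that the curse of horizon is avoided. Their model has a single behavior policy. When habits differ, however, each subject modifies its own behavior, and the differences become part of the estimand.

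In this paper we determine how far their conclusion extends to this setting (see Table 1). Our main finding is that *the overlap constants become exponents*. With $C=C'=2$, accuracy $\varepsilon$ requires about $\varepsilon^{-2}$ subjects for a pre-specified policy, $\varepsilon^{-4}$ for a modified treatment policy, and $\varepsilon^{-8}$ for a tilting policy. This holds even when every subject's own policy can be estimated consistently.

The reason is that simulating a subject under the intervention can consume $CC'$ times as many natural actions as that subject supplied. Actions taken by other subjects cannot replace the missing ones. Evaluation therefore becomes an extrapolation problem, related to predicting unseen species.

Section 2 gives the model and related work. Section 3 states the lower bounds and Section 4 the matching upper bounds. Section 5 shows that the curse of horizon returns if contexts do not recur. Section 6 treats discounted values, and Section 7 concludes. All proofs are in the supplementary material.

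**Table 1.** Worst-case minimax mean squared error (MSE). Rows (a)–(c) omit factors $n^{o(1)}$ and assume $\log n\ll H=n^{o(1)}$, where $H$ is the trajectory length. In row (c), $F=\lim(1-\gamma)H/\log n$.

| Behavior policies | Pre-specified | Tilting | Modified treatment |
|---|---|---|---|
| (a) $o(\log n)$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |
| (b) $\omega(\log n)$ or unrestricted | $n^{-1}$ | $n^{-1/(CC')}$ | $n^{-1/C'}$ |
| (c) As in (b), discount $\gamma$ | $n^{-1}$ | $n^{-\min\{1,\sqrt{8F/(CC')}\}}$ | $n^{-\min\{1,\sqrt{8F/C'}\}}$ |
| (d) Two, without recurrence, $O(H)$ states | $\le\mathrm{poly}(H)/n$ | constant for $n\le e^{cH}$ | constant for $n\le e^{cH}$ |

## 2 Setup and Background

### 2.1 Problem Setup and Definitions

The *environment* is a time-varying Markov decision process (TMDP) with $S$ states, $A$ actions, initial distribution $p_0$, and kernels $p_t(r_t,s_{t+1}\mid s_t,a_t)$. Rewards lie in $\{0,1\}$. Rewards in $[0,1]$ reduce to this case by randomized rounding.

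Subjects respond to a *context* $x(s)\in\mathcal X$. This is a known function of the state, possibly the identity. A *behavior policy* is a collection $\pi=(\pi(\cdot\mid x))_{x\in\mathcal X}$, constant over time, and $p_\pi$ is the trajectory law it induces. The data are independent trajectories of length $H$:
$$\pi^{(i)}\sim G,\qquad \mathcal T^{(i)}\sim p_{\pi^{(i)}},\qquad i=1,\dots,n.$$
Neither $G$ nor $\pi^{(i)}$ is observed. There is no confounding, since $\pi^{(i)}$ affects states and rewards only through actions.

An intervention turns each $\pi$ into an evaluation policy $\pi^e$. The estimand is
$$J=\int V(\pi)\,dG(\pi),\qquad V(\pi)=\sum_t\omega_t\,\mathbb E_{p_{\pi^e}}[r_t].\tag{1}$$
Until Section 6 we take $\omega_t=1/H$ for $t\le H$.

### 2.2 Natural Stochastic Policies

We apply the two constructions of Kallus and Uehara (2020) to each subject. They originate in Díaz and van der Laan (2012), Haneuse and Rotnitzky (2013) and Kennedy (2019).

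**Definition 1 (Tilting policy).** Given positive functions $u_t$ on the actions, set
$$\pi^e_t(a\mid s)=\eta_t(s,a)\,\pi(a\mid x(s)),\qquad \eta_t(s,a)=\frac{u_t(a)}{\sum_{\tilde a}u_t(\tilde a)\pi(\tilde a\mid x(s))}.$$

**Definition 2 (Modified treatment policy).** Given maps $\tau_t$, draw $\tilde a\sim\pi(\cdot\mid x(s))$ and take the action $\tau_t(s,\tilde a)$. Here $\eta_t=\pi_t^e/\pi$, with $0/0=0$.

Tilting the pooled behavior policy would be a different intervention. Suppose half the subjects always take a treatment and the rest never do. Tilting each subject changes nothing, whereas the pooled tilt assigns subjects actions they would never take.

We impose the usual overlap conditions on every subject.

**Assumption 1 (Overlap).** For every $\pi$ in the support of $G$ and all $t,s,a$, we have $\eta_t(s,a)\le C$ and $p_{\pi^e}(s_t=s)\le C'p_\pi(s_t=s)$.

Let $N_t(x)$ count the visits to context $x$ in the first $t$ steps.

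**Assumption 2 (Recurrence).** For every $\pi$ in the support of $G$ and every $x$, there are frequencies $\nu_\pi(x)\ge1/D$ and $\nu_{\pi^e}(x)\ge0$ such that, for $\tilde\pi\in\{\pi,\pi^e\}$, all $t$ and all $z>0$,
$$p_{\tilde\pi}\big(|N_t(x)-t\,\nu_{\tilde\pi}(x)|>z\big)\le2e^{-z^2/(Dt)}.$$

The frequencies may differ between subjects. The assumption concerns only the contexts, so other components of the state may change slowly.

Except in Section 5, the constants $S,A,D$ and $C,C'>1$ are fixed, and $H/\log n\to\infty$. We write
$$\kappa=C_0C',\qquad C_0=\begin{cases}C&\text{for tilting policies,}\\1&\text{for modified treatment policies.}\end{cases}$$
The letter $c$ denotes positive constants that do not depend on $n,H$ or $G$. Bounds involving $c$ are asserted for large $n$.

### 2.3 Off-Policy Evaluation and Extrapolation

In the normalization (1), Kallus and Uehara (2020) obtain asymptotic MSE at most $CC'/n$ when $G$ is a point mass. Work on OPE with several behavior policies concerns pre-specified targets (Nachum et al., 2019; Chen et al., 2020; Kallus et al., 2021). Kwon et al. (2024) study latent types that alter the environment. Jajoo (2026) proves an exponential lower bound for a partially observed environment with a history-dependent behavior policy. Our environment is fully observed and shared by all subjects.

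The closest statistical problem is the prediction of unseen species (Good and Toulmin, 1956; Orlitsky et al., 2016; Raghunathan et al., 2017). Polyanskiy and Wu (2019) showed that, for a future sample $r$ times the observed size, the optimal normalized error is $n^{-\min\{1/(r+1),1/2\}}$ up to logarithms. That problem concerns one functional of a Poisson mixture. Policy evaluation requires extrapolating general bounded functionals of several counts.

## 3 Minimax Lower Bounds

Our lower bounds reveal everything to the estimator except the proportions in which the behavior policies occur.

### 3.1 Tilting Policies

**Theorem 1.** *Fix $C,C'>1$, and let $H/\log n\to\infty$ and $L/\log n\to\infty$. Consider the tilt $u(0)=1$, $u(1)=C$. For all large $n$ there are a time-homogeneous environment with two actions and two contexts, and a list of at most $L$ behavior policies satisfying Assumptions 1 and 2, such that*
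$$\inf_{\hat J}\sup_G\mathbb E(\hat J-J)^2\ge n^{-1/(CC')-o(1)}.$$
*Here $G$ ranges over distributions on the list, and $\hat J$ may depend on the environment and the list. The constants $S$ and $D$ depend only on $C,C'$. If $C'<C$, eight states suffice.*

In the construction, the reward is determined by an on/off switch. A subject occasionally has the chance to flip it and does so with a small personal probability. The intervention creates about $C'$ times as many chances and makes a flip about $C$ times as likely at each one.

**Remark 1 (Comparison to a common behavior policy).** In this environment a common behavior policy gives MSE $O(1/n)$. Under heterogeneity, arbitrarily small excesses of $C$ and $C'$ over one rule out that rate. Longer trajectories do not help, because the horizon of the estimand grows with them.

### 3.2 Modified Treatment Policies

**Theorem 2.** *Theorem 1 also holds with a suitable modified treatment policy in place of the tilt and with lower bound $n^{-1/C'-o(1)}$.*

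This policy acts only in a context where all subjects behave identically. Sending subjects more often to the context where they differ is enough to lose the parametric rate.

**Remark 2 (Comparison to Polyanskiy and Wu, 2019).** In a Poisson approximation, a subject with $\mu$ expected flips has final mean switch position proportional to $e^{-2\kappa\mu}$ under the intervention. This is the species functional with $r+1=2\kappa$, so their theorem predicts the exponent for our example. Our proof works with the exact trajectory law and needs only $\omega(\log n)$ policies. Section 4 shows that no environment has a worse exponent.

## 4 Rate-Optimal Estimation

We first take the environment as known. Section 4.3 removes this condition.

### 4.1 Arbitrary Heterogeneity

The estimator combines replay with extrapolation. Replaying logged data by rejection sampling is an established device (Mandel et al., 2016). Here we replay one subject's natural actions.

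Let $d=|\mathcal X|A$. Given $z\in\mathbb N^d$, fill urn $x$ with $z_{x,a}$ balls labeled $a$. Run the environment, drawing at each step without replacement from urn $x(s_t)$:

- For a modified treatment policy, draw one ball and apply $\tau_t$.
- For a tilting policy, draw until a ball is accepted, accepting label $a$ with probability $u_t(a)/\max u_t$.

Let $f(z)\in[0,1]$ be the expectation of $\sum_t\omega_tr_t$, counted as zero if an urn runs out.

A subject's data do not fill the urns, so we extrapolate. Let $\mathsf H_k$ be the physicists' Hermite polynomials, and put
$$h_k(w)=\frac{\mathsf H_{2k}(w)}{\mathsf H_{2k}(0)},\qquad b_k=4^{-k}\binom{2k}{k}.$$
For vector arguments, take products over coordinates. Fix $K>\kappa$ and $\xi>0$ with $K(1-4\xi)>\kappa$. With $W\sim\mathcal N(0,I_d/2)$, define
$$g(X,Y)=\sum_{z\in\mathcal B(Y)}f(z)\,b_z\,\mathbb E_W\Big[h_z(W)\,h_X(\sqrt K\,W)\,\mathbf 1\{K|W|^2\le\log n\}\Big],\tag{2}$$
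$$\mathcal B(Y)=\Big\{z\in\mathbb N^d:\ \max_j\big|\sqrt{z_j/K}-\sqrt{Y_j/\xi}\big|\le2\sqrt{\log n/\xi}\Big\}.$$
Formula (2) applies the Fourier cutoff used in deconvolution (Fan, 1991) to the square roots of the Poisson means. The box $\mathcal B(Y)$ makes the bounds independent of $H$.

> **Algorithm 1 (Extrapolated replay).** For each trajectory $i$:
>
> 1. Set $H_0=\lceil\xi H\rceil$ and $m_x=(1-3\xi)HN_{H_0}(x)/H_0$.
> 2. Independently draw $n_x\sim\mathrm{Poi}(m_x)$ and $n'_x\sim\mathrm{Poi}(\xi m_x)$.
> 3. Consider the visits to $x$ after time $H_0$. Let $X_{x,a}$ count action $a$ in the first $n_x$ visits and $Y_{x,a}$ in the next $n'_x$.
> 4. Set $\phi_i=g(X,Y)$, or $\phi_i=0$ if there are too few visits.
>
> Return $\hat J=n^{-1}\sum_i\phi_i$.

**Theorem 3 (Rate optimality).** *Under Assumptions 1 and 2, for every $K>\kappa$,*
$$\mathbb E(\hat J-J)^2\le(\log n)^c\,n^{-1/K},$$
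*uniformly over environments, interventions and $G$. Hence the worst-case minimax MSE is $n^{-1/(CC')+o(1)}$ for tilting policies and $n^{-1/C'+o(1)}$ for modified treatment policies.*

**Remark 3 (The two exponents).** Both interventions can visit a context $C'$ times as often as the behavior policy. A modified treatment policy uses one natural action per visit, whereas a tilt uses up to $C$ on average.

### 4.2 Few Behavior Policies

The condition $L/\log n\to\infty$ in Theorems 1 and 2 identifies the right scale.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $G$ has at most $L\le\log n$ support points, whose locations are unknown. There is an estimator with MSE at most $e^{cL}\log(nH)/n$.*

For $L=o(\log n)$ and $\log H=n^{o(1)}$, this is $n^{-1+o(1)}$.

### 4.3 Nuisance Estimation

The only nuisance is the environment, which we estimate by pooled empirical frequencies.

**Theorem 5 (Unknown environment).** *Theorems 3 and 4 remain valid, with $cH^2/n$ added to the MSE bounds, if half the subjects are used to estimate the environment. For a pre-specified policy satisfying Assumption 1 with $\eta_t=\pi_t^e/\pi$, the plug-in estimator has MSE at most $4CC'S^2AH^2/n$ for every $G$.*

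The exponents of Theorem 3 are therefore unchanged whenever $H^2\le n^{1-1/\kappa}$.

## 5 Decision Processes without Recurrence

Assumption 2 has no counterpart in Kallus and Uehara (2020). Without it, two behavior policies are enough to bring back the curse of horizon.

**Theorem 6.** *Fix $C,C'>1$ and either type of natural policy. There is $c>0$ with the following property. For all large $H$, there are a known TMDP with two actions and at most $3H$ states, an intervention of that type, and two-point distributions $G_+,G_-$ satisfying Assumption 1, such that*
$$\inf_{\hat J}\max_{G\in\{G_+,G_-\}}\mathbb E(\hat J-J)^2\ge c\qquad\text{whenever }n\le e^{cH}.$$

In contrast, the pre-specified bound of Theorem 5 is polynomial in $H$ and does not use recurrence.

## 6 Extension to Infinite-Horizon Time-Homogeneous Markov Decision Processes

Now let the environment and the intervention be time-homogeneous, and let Assumptions 1 and 2 hold for all $t\ge1$. We still observe $H$ steps per subject, but the weights in (1) are $\omega_t=(1-\gamma)\gamma^{t-1}$. Follow-up can now exceed the effective horizon, and the next theorem shows by how much it must do so.

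**Theorem 7.** *Let $\gamma\to1$ and $(1-\gamma)H/\log n\to F\in(0,\infty)$. Suppose either that the environment is known or that $H=n^{o(1)}$. The worst-case minimax MSE is*
$$n^{-\min\{1,\sqrt{8F/\kappa}\}+o(1)}.$$
*The lower bound holds for the environments and lists of Theorems 1 and 2.*

Thus the parametric exponent is attained exactly when
$$H\ge(1-o(1))\,\frac{\kappa\log n}{8(1-\gamma)}.$$

**Remark 4 (Comparison to a common behavior policy).** In Kallus and Uehara (2020, Section 6), precision depends on the total number of transitions $nH$, so subjects and follow-up can be exchanged freely. Under heterogeneity they cannot. To keep the parametric exponent, a larger study must also follow each subject longer.

## 7 Conclusions

The parity between natural and pre-specified policies depends on the homogeneity of behavior. Under recurrence it extends, up to subpolynomial factors, to $o(\log n)$ behavior policies. With $\omega(\log n)$ policies, the overlap constants determine the exponent of the rate. Our rates are worst-case and our upper bounds concern finite spaces. The window $L\asymp\log n$, the subpolynomial factors and continuous contexts remain open.

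---

# Supplementary Material

## A Proofs

A quantity is *negligible* if it is $O(n^{-a})$ for every fixed $a$. In particular, $e^{-cH}$ is negligible when $H/\log n\to\infty$. Put
$$e(\lambda)=\min\{1,1/(\kappa\lambda)\}.$$

We use the elementary bounds $(2k+1)^{-1}\le b_k\le(2k+1)^{-1/2}$. We also use Le Cam's two-point bound: if two data laws are within total variation distance $1/2$ and have values $J_+,J_-$, then every estimator has MSE at least $(J_+-J_-)^2/8$ under one of them.

### A.1 Warm-up

We first solve the extrapolation problem for Poisson counts.

**Lemma 1.** *Let $X\sim\mathrm{Poi}(\mu)$ and $W\sim\mathcal N(0,1/2)$. For real $w$ and $k\in\mathbb N$:*

*(a)* $\mathbb E\,h_X(w)=\cos(2w\sqrt\mu)$;

*(b)* $\mathbb P(X=k)=b_k\,\mathbb E[h_k(W)\cos(2W\sqrt\mu)]$;

*(c)* $|h_k(w)|\le(2+w^2)^{1/2}e^{w^2/2}$.

*Proof.* The explicit formula for Hermite polynomials gives
$$h_k(w)=\sum_{j\le k}\frac{k!}{(k-j)!}\,\frac{(-4w^2)^j}{(2j)!}.$$
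The $j$th factorial moment of $X$ is $\mu^j$, which proves (a).

By Rodrigues' formula and $2k$ integrations by parts,
$$\mathbb E[\mathsf H_{2k}(W)\cos(2W\sqrt\mu)]=(-4\mu)^ke^{-\mu}.$$
Dividing by $\mathsf H_{2k}(0)=(-1)^k(2k)!/k!$ proves (b).

For (c), let $\varphi(w)=h_k(w)e^{-w^2/2}$ and $E=4k+1$. This even function satisfies $\varphi''+(E-w^2)\varphi=0$, with $\varphi(0)=1$ and $\varphi'(0)=0$. The derivative of $\varphi'^2+(E-w^2)\varphi^2$ is $-2w\varphi^2$, so $(E-w^2)\varphi^2\le E$. Hence $\varphi^2\le2$ when $w^2\le E/2$.

When $w^2>E/2$, use the inequality $|\mathsf H_j(w)|\le(2^jj!)^{1/2}e^{w^2/2}$ of Indritz (1961). It gives $\varphi^2\le1/b_k\le2k+1<w^2+1/2$. ∎

**Lemma 2.** *Fix $d$ and $K>1>\xi>0$. Let $X_j,Y_j,Z_j$, $j\le d$, be independent Poisson variables with means $\mu_j,\xi\mu_j,K\mu_j$. Uniformly over $\mu\in[0,\infty)^d$ and $f:\mathbb N^d\to[0,1]$, the function (2) satisfies*
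$$\sup|g|\le(\log n)^cn^{(1-1/K)/2},\qquad |\mathbb Eg(X,Y)-\mathbb Ef(Z)|\le(\log n)^cn^{-1/(2K)}.$$

*Proof.* Let $\mathcal K(z,X)$ be the coefficient of $f(z)$ in (2), and let $\Lambda=\log n/K$. The density of $W$ is at most $e^{-|w|^2}$. Lemma 1(c) gives
$$|\mathcal K(z,X)|\le b_z\int_{|w|^2\le\Lambda}(2+K|w|^2)^d\,e^{(K-1)|w|^2/2}\,dw\le b_z(\log n)^cn^{(1-1/K)/2}.$$
By Lemma 1(a) and (b), $\mathbb E\mathcal K(z,X)$ and $\mathbb P(Z=z)$ are the same integral over $W$, with and without the cutoff. Therefore
$$|\mathbb E\mathcal K(z,X)-\mathbb P(Z=z)|\le b_z\int_{|w|^2>\Lambda}(2+|w|^2)^{d/2}e^{-|w|^2/2}\,dw\le b_z(\log n)^cn^{-1/(2K)}.$$

Within $\mathcal B(Y)$, each $\sqrt{z_j}$ ranges over an interval of length at most $4\sqrt{K\log n/\xi}$. Since $b_k\le2(\sqrt{k+1}-\sqrt k)$, telescoping gives $\sum_{z\in\mathcal B(Y)}b_z\le(\log n)^c$. This proves the first claim. Because $Y$ is independent of $X$ and $Z$, it also proves the second up to the additive term $\mathbb P(Z\notin\mathcal B(Y))$.

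To bound that term, combine Chernoff's bound with $z\log(z/\mu)-z+\mu\ge(\sqrt z-\sqrt\mu)^2$ to get
$$\mathbb P\big(|\sqrt{\mathrm{Poi}(\mu)}-\sqrt\mu|>\sqrt{\log n}\big)\le2/n.$$
Applying this to every $Y_j$ and $Z_j$ gives $\mathbb P(Z\notin\mathcal B(Y))\le4d/n$. ∎

### A.2 Proofs for Section 3

We construct the environments and lists and prove the following more general bound.

**Proposition 1.** *For the construction below, any nonnegative weights of total mass at most one, and any fixed $\lambda>0$,*
$$\inf_{\hat J}\sup_G\mathbb E(\hat J-J)^2\ge\Omega^2\,n^{-e(\lambda)-o(1)},\qquad\Omega=\sum_{\lambda H\le t\le2\lambda H}\omega_t.$$

For uniform weights and $\lambda<1$ we have $\Omega\ge1-\lambda$. Letting $\lambda\uparrow1$ proves Theorems 1 and 2.

*Proof.*

**The environment.** Fix an integer $\ell\ge1$ with $(C')^{1/\ell}<C$. Let $\epsilon=1/\log n$ and $\rho=(1-\epsilon)C'$. The state is
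$$(j,z,y)\in\{0,\dots,\ell\}\times\{0,1\}\times\{-1,1\},$$
the actions are $0$ and $1$, and the reward is $(1+y)/2$. Initially $j=0$, $z$ is a fair coin, and $y$ is independent with mean $\epsilon$. The transitions are
$$(j,z,y)\mapsto(j+1,\,za,\,y)\ \text{ for }j<\ell,\qquad(\ell,z,y)\mapsto(0,\,z',\,(-1)^{za}y),$$
where $z'$ is a fresh fair coin. The context is $1$ if $(j,z)=(\ell,1)$ and $0$ otherwise.

The tilt is $u(0)=1$, $u(1)=C$. The modified treatment policy swaps the two actions in context $0$ and leaves them alone in context $1$.

In context $0$, every subject takes action $1$ with the same probability $q$. The intervention changes this to $q^e=Cq/(1+(C-1)q)$ or $q^e=1-q$, respectively. Choose $q$ so that $q^e/q=\rho^{1/\ell}$. This is possible in both cases, and $q$ converges to a point of $(0,1)$.

Each cycle of $\ell+1$ steps then visits context $1$ independently, with probability $\beta=q^\ell/2$ under $\pi$ and $\rho\beta\le1/2$ under $\pi^e$. There, the subject takes action $1$ with a personal probability $\theta$. The intervention changes it to
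$$\theta^e=\frac{C_0\theta}{1+(C_0-1)\theta}.$$
With $i(t)=\lfloor(t-1)/(\ell+1)\rfloor$ completed cycles,
$$\mathbb E_{p_\pi}y_t=\epsilon(1-2\beta\theta)^{i(t)},\qquad\mathbb E_{p_{\pi^e}}y_t=\epsilon(1-2\rho\beta\theta^e)^{i(t)}.\tag{3}$$

**The assumptions.** Both interventions have $\eta_t\le C$. Given $\theta$, the variables $z_t$ and $y_t$ are independent, and $j_t$ is deterministic. The density ratio of $z_t$ is at most $\rho$. Both means in (3) lie in $[0,\epsilon]$, so the density ratio of $y_t$ is at most $1/(1-\epsilon)$. This verifies Assumption 1.

The count $N_t(1)$ is binomial with $\lfloor t/(\ell+1)\rfloor$ trials. Its mean is within one of $t\beta/(\ell+1)$ under $\pi$ and of $t\rho\beta/(\ell+1)$ under $\pi^e$. Also $N_t(0)=t-N_t(1)$. Take a constant $D\ge\max\{6,(\ell+1)/\beta\}$. Assumption 2 then follows from Hoeffding's inequality for $z\ge2$ and is trivial for $z<2$.

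**The list.** Choose integers $m$ with
$$m/\log n\to\infty,\qquad m=o(H),\qquad m\le\log^2n,\qquad 2m+1\le L.$$
Put $I=\lfloor H/(\ell+1)\rfloor$, $\delta_n=(\log n/m)^{1/3}$, and $\varsigma=m/((1+\delta_n)\beta I)\to0$. For each $(2m+1)$th root of unity $\zeta$, include the policy with
$$\theta=\varsigma\,\vartheta(\zeta),\qquad\vartheta(\zeta)=\frac{2-\zeta-\zeta^{-1}}4\in[0,1].$$

Fix $\chi\in(0,1]$ and let $\alpha=n^{-(1-\chi)/2}/(8(m+1))$. For an integer $k$ with
$$\sqrt{\chi\,m\log n}<k<2\sqrt{m\log n},\tag{4}$$
let $G_\pm$ give $\zeta$ the mass $(1\pm\alpha\operatorname{Re}\zeta^k)/(2m+1)$. For large $n$ we have $1\le k\le m$, so these are probability distributions.

**The data laws are close.** A trajectory can be generated from independent $\mathrm{Bernoulli}(\vartheta)$ bits without other knowledge of $\zeta$. At each visit to context $1$, use the next bit as the action with probability $\varsigma$, and otherwise take action $0$. The number of bits used is $\mathrm{Bin}(I,\beta\varsigma)$. It exceeds $m$ with probability at most $e^{-c\delta_n^2m}$, which is negligible. By sufficiency, it remains to compare the laws $P_\pm$ of a $\mathrm{Bin}(m,\vartheta)$ count under $G_\pm$.

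Expand
$$\binom ml\vartheta^l(1-\vartheta)^{m-l}=\sum_{|j|\le m}c_j(l)\zeta^j.$$
The coefficients are real and $c_j=c_{-j}$. Averaging over the roots of unity gives $P_\pm(l)=c_0(l)\pm\alpha c_k(l)$. The beta integral gives
$$c_0(l)=b_lb_{m-l}\ge(m+1)^{-2}.$$

On the circle $|\zeta|=e^v$,
$$|\vartheta|+|1-\vartheta|=\frac{|\zeta-1|^2+|\zeta+1|^2}{4|\zeta|}=\cosh v\le e^{v^2/2}.$$
Cauchy's formula with $v=k/m$ therefore yields $\sum_l|c_k(l)|\le e^{-k^2/(2m)}\le n^{-\chi/2}$. Hence
$$\sum_l\big(\sqrt{P_+(l)}-\sqrt{P_-(l)}\big)^2\le\sum_l\frac{2\alpha^2c_k(l)^2}{c_0(l)}\le2\alpha^2(m+1)^2n^{-\chi}=\frac1{32n}.$$
By subadditivity of the squared Hellinger distance, the two $n$-sample data laws are within total variation distance $32^{-1/2}+o(1)\le1/2$. This holds for every $k$ in (4).

**The values are separated.** We identify the Fourier coefficients of the value with random-walk probabilities, as in Carne (1985).

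The function $1-\vartheta=(2+\zeta+\zeta^{-1})/4$ is the generating function of a symmetric integer-valued random variable. So is the mixture $\Gamma=1-\varsigma\vartheta$. So are its geometric compound and a further mixture,
$$1-\theta^e=\frac{\Gamma}{C_0-(C_0-1)\Gamma},\qquad\psi(\zeta)=1-2\rho\beta\,\theta^e,$$
where the last step uses $2\rho\beta\le1$. Let $R_i$ be the random walk whose steps have generating function $\psi$. By (3),
$$J(G_+)-J(G_-)=\epsilon\alpha\sum_t\omega_t\,\mathbb P\big(R_{i(t)}\equiv k\bmod(2m+1)\big)\ge\epsilon\alpha\sum_t\omega_t\,\mathbb P(R_{i(t)}=k).\tag{5}$$

Suppose $i/I\to\lambda'\in[\lambda,2\lambda]$, and set $U_n=R_i/\sqrt{m\log n}$. Since $\vartheta(e^v)=-\sinh^2(v/2)$, we have $\log\psi(e^v)=(1+o(1))\rho\beta C_0\varsigma v^2/2$ as $v\to0$. Also $I\beta\varsigma\sim m$ and $\rho C_0\to\kappa$. Thus, for each fixed real $v$,
$$\frac{\log\mathbb E\,e^{v(\log n)U_n}}{\log n}=\frac{i\log\psi\big(e^{v\sqrt{\log n/m}}\big)}{\log n}\longrightarrow\frac{\kappa\lambda'v^2}2.$$

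We use the following case of the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6). If this limit equals $\sigma^2v^2/2$ for all real $v$, then $\mathbb P(u_1<U_n<u_2)\ge n^{-u_1^2/(2\sigma^2)-o(1)}$ for $0<u_1<u_2$.

Consequently $R_{i(t)}$ lies in the interval (4) with probability at least $n^{-\chi/(2\kappa\lambda)-o(1)}$. This is uniform over $\lambda H\le t\le2\lambda H$, because every sequence of such $t$ has a subsequence along which $i(t)/I$ converges.

The interval (4) contains at most $m$ integers. For one of them, (5) is therefore at least
$$\frac{\epsilon\alpha\Omega}{m}\,n^{-\chi/(2\kappa\lambda)-o(1)}.$$
Le Cam's bound gives minimax MSE at least $\Omega^2n^{-(1-\chi)-\chi/(\kappa\lambda)-o(1)}$. Take $\chi=1$ if $\kappa\lambda\ge1$, and let $\chi\downarrow0$ otherwise. ∎

### A.3 Proofs for Section 4

Theorem 3 follows from Theorems 1 and 2 and the case $\lambda=1$ of the next result.

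**Proposition 2.** *Fix $\lambda>0$. Let the weights be nonnegative, have total mass at most one, and vanish after $T=\lfloor\lambda H\rfloor$. Take $K>\max\{1,\kappa\lambda\}$ and $\xi>0$ with $K(1-4\xi)>\kappa\lambda$. Under Assumptions 1 and 2, Algorithm 1 with replay length $T$ has MSE at most $(\log n)^cn^{-1/K}$.*

*Proof.* Condition on a subject's policy $\pi$, and write $\nu=\nu_\pi(x)$. We write $U\approx a$ if $\mathbb P(|U-a|>\delta H)$ is negligible for each fixed $\delta>0$, uniformly in $\pi$.

**The counts are Poisson.** Generate the actions after time $H_0$ by reading, for each $x$, from an infinite i.i.d. sequence with law $\pi(\cdot\mid x)$. Define $X$ and $Y$ from these sequences. Given the first $H_0$ steps, their coordinates are independent Poisson variables with means $\mu_{x,a}=m_x\pi(a\mid x)$ and $\xi\mu_{x,a}$.

Assumption 2 and Poisson tail bounds give
$$m_x\approx(1-3\xi)H\nu,\qquad n_x+n'_x\approx(1+\xi)(1-3\xi)H\nu,\qquad N_H(x)-N_{H_0}(x)\approx(1-\xi)H\nu.$$
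Since $\nu\ge1/D$, there are enough visits except with negligible probability. As $|g|\le n$, Lemma 2 gives
$$|\mathbb E[\phi_i\mid\pi]-\mathbb E[f(Z)\mid\pi]|\le(\log n)^cn^{-1/(2K)},\tag{6}$$
where, given the first $H_0$ steps, the $Z_{x,a}\sim\mathrm{Poi}(K\mu_{x,a})$ are independent.

**The urns suffice.** In random order, the balls in urn $x$ form an i.i.d. sequence from $\pi(\cdot\mid x)$. Its length is independent of its entries, and equals $\mathrm{Poi}(Km_x)\approx K(1-3\xi)H\nu$.

Extend each sequence indefinitely. The replay then has exactly the law $p_{\pi^e}$, so it visits $x$ a number of times $N_T(x)\approx\lambda H\nu_{\pi^e}(x)$. Summing Assumption 1 over $t\le H$ and integrating the tail bounds of Assumption 2 gives
$$\nu_{\pi^e}(x)\le C'\nu+O(H^{-1/2}).$$

Each ball is accepted with conditional probability at least $1/C_0$. For a tilt, this probability is $1/\max_a\eta_t(s_t,a)$. Let $M=\lfloor K(1-4\xi)H\nu\rfloor$. If the replay requests more than $M$ balls from urn $x$, then at most $N_T(x)$ of the first $M$ were accepted. But $M/C_0-\lambda C'H\nu\ge cH$, so Azuma's inequality makes this event negligible. The urn holds at least $M$ balls except with negligible probability. Hence $\mathbb E[f(Z)\mid\pi]-V(\pi)$ is negligible.

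**Bias and variance.** Integrating (6) over $G$ bounds the squared bias by $(\log n)^cn^{-1/K}$. The variance is at most $\sup g^2/n$, which Lemma 2 bounds by the same quantity. ∎

The next lemma is an algebraic form of Kergin (1980) interpolation. It quantifies the identifiability of finite mixtures from grouped samples (Vandermeulen and Scott, 2019). Kwon et al. (2024) prove a related bound for latent MDPs.

**Lemma 3.** *For distributions $P_1,\dots,P_N$ on a finite set, real numbers $a_j$, and $B\ge1$,*
$$\Big\|\sum_ja_jP_j^{\otimes B}\Big\|_1\le3^B\Big\|\sum_ja_jP_j^{\otimes N}\Big\|_1.$$

*Proof.* For $P\in\{P_1,\dots,P_N\}$, expand $P^{\otimes B}$ from left to right, starting a counter at $i=1$. Write the current factor as $P_i+(P-P_i)$, and increase the counter whenever the second summand is chosen. A term vanishes once it has collected $N$ differences, because one of them is zero.

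The remaining terms are indexed by sets of $k<N$ positions. Each is the image of $P^{\otimes k}$ under a linear map that does not depend on $P$. The map sends a signed measure $\sigma$ in the $i$th factor to $\sigma-(\int d\sigma)P_i$ and inserts fixed distributions in the other positions. Its $\ell_1$ operator norm is at most $2^k$.

Now sum against the $a_j$. Marginalization contracts the $\ell_1$ norm, and $\sum_k\binom Bk2^k\le3^B$. ∎

*Proof of Theorem 4.* Let $m=\lfloor H/(4DL)\rfloor$. A *block* consists of $m$ independent natural actions from each context. Denote its law by $P_\pi$. Generate actions from i.i.d. sequences as above. By Assumption 2, except with negligible probability, all subjects reveal their first $2L$ blocks. We may thus work with $n$ independent draws from
$$P_G=\int P_\pi^{\otimes2L}\,dG(\pi).$$

Let $B=\lceil2C_0H/m\rceil\le cL$. By Azuma's inequality, urns filled from $B$ blocks run out with negligible probability. Regarding $f$ as a function of these blocks, $J$ differs negligibly from
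$$\tilde J(G)=\iint f\,dP_\pi^{\otimes B}\,dG(\pi).$$

Consider all mixing distributions with at most $L$ atoms whose weights and action probabilities are multiples of $1/(nH)$. Their number $M$ satisfies $\log M\le cL\log(nH)$. Rounding $G$ gives a candidate $G'$ with
$$\|P_{G'}-P_G\|_1\le\frac{L+2Lmd}{nH}\le\frac cn.$$

The minimum-distance estimate (Devroye and Lugosi, 2001, Theorem 6.3) selects a candidate $\hat G$ with
$$\|P_{\hat G}-P_G\|_1\le3\min_{G'}\|P_{G'}-P_G\|_1+4\max_E|\mathbb P_n(E)-P_G(E)|.$$
Here $\mathbb P_n$ is the empirical law and the maximum is over at most $M^2$ fixed sets. Hoeffding's inequality gives $\mathbb E\|P_{\hat G}-P_G\|_1^2\le cL\log(nH)/n$.

Return $\tilde J(\hat G)$. Since $\hat G-G$ has at most $2L$ atoms, Lemma 3 gives
$$|\tilde J(\hat G)-\tilde J(G)|\le3^B\|P_{\hat G}-P_G\|_1,$$
and the theorem follows. ∎

*Proof of Theorem 5.* Let $\bar p_t$ and $\bar p_t^e$ be the laws of $(s_t,a_t)$ under behavior and evaluation, averaged over $G$. Assumption 1 gives $\bar p_t^e\le CC'\bar p_t$. With $T=H$, define
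$$\Delta=\mathrm{TV}(\hat p_0,p_0)+\sum_{t\le T}\sum_{s,a}\bar p_t^e(s,a)\,\mathrm{TV}\big(\hat p_t(\cdot\mid s,a),\,p_t(\cdot\mid s,a)\big).$$

The row $(t,s,a)$ is estimated from $N\sim\mathrm{Bin}(n,\bar p_t(s,a))$ independent draws on at most $2S$ outcomes. Given $N$, its expected squared total variation error is at most $\min\{1,S/(2N)\}\le S/(N+1)$. Unconditionally it is at most $S/(n\bar p_t(s,a))$. The Minkowski and Cauchy–Schwarz inequalities give
$$(\mathbb E\Delta^2)^{1/2}\le\sqrt{S/n}\,\Big(1+\sum_{t,s,a}\frac{\bar p_t^e(s,a)}{\sqrt{\bar p_t(s,a)}}\Big)\le\sqrt{S/n}\,\big(1+H\sqrt{CC'SA}\big).\tag{7}$$

Couple runs in the true and estimated environments until their first disagreement. For a pre-specified policy, a disagreement occurs with probability at most $\Delta$. Together with (7), this proves the second claim.

For a replay, use the same urns in both runs. The run in the true environment is a $p_{\pi^e}$ trajectory, possibly stopped early. After averaging over $G$ and the urns, a disagreement again has probability at most $\Delta$. Replacing $f$ by its estimated version thus changes the target by at most $\Delta$. Lemmas 2 and 3 apply to every $f$ with values in $[0,1]$. Conditioning on the half-sample used for $\hat p$ proves the first claim. ∎

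### A.4 Proofs for Section 5

*Proof of Theorem 6.* Let $T=\lfloor H/4\rfloor$ and $\epsilon=(C'-1)/(C'+1)$. The state is
$$(i,y,x)\in\mathbb Z_{2T}\times\{-1,1\}\times\{0,1,2\},$$
where $x$ is the context. Use the interventions of Section A.2, with actions swapped only in context $0$. Choose the common probability $q$ of action $1$ in that context so that $q^e/q=\sqrt C$. Put $\delta=q^e-q>0$ and
$$I_1=\{0,\dots,\lfloor\delta T/4\rfloor\},\qquad I_2=\{i:(q+\delta/2)T\le i<2T\}.$$

Initially $i$ is uniform and $y$ is independent with mean $\epsilon$. The process evolves as follows.

- At times $2,\dots,T+1$, the position $i$ increases by the action. It is otherwise fixed.
- The context is $1$ at time $1$ if $i\in I_1$, is $2$ at time $T+2$ if $i\in I_2$, and is $0$ otherwise.
- In contexts $1$ and $2$, action $1$ flips $y$.
- The reward is $(1+y)/2$ from time $T+3$ onward, and zero before.

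Each subject acts deterministically in contexts $1$ and $2$. The pair of actions is uniform on $\{00,11\}$ under $G_+$ and on $\{01,10\}$ under $G_-$.

For every subject and under both policies, $i_t$ is uniform and determines $x_t$. The conditional probabilities of $y_t$ given $i_t$ lie in $[(1-\epsilon)/2,(1+\epsilon)/2]$. Since also $\eta_t\le C$, Assumption 1 holds.

Let $E$ be the event that both contexts $1$ and $2$ are visited. Every trajectory outside $E$ has the same probability under $G_+$ and $G_-$. Under behavior, $E$ requires $\mathrm{Bin}(T,q)\ge(q+\delta/4)T$, which has probability at most $e^{-\delta^2T/8}$. The data laws are therefore within total variation distance $1/2$ when $n\le\frac12e^{\delta^2T/8}$.

Under evaluation, $E$ has probability at least $(\delta/8)(1-e^{-\delta^2T/2})\ge\delta/16$ for large $H$. On $E$, the final value of $y$ has mean $\pm\epsilon$ under $G_\pm$. Outside $E$, the contributions to the values agree. At least half the steps carry rewards, so $J(G_+)-J(G_-)\ge\epsilon\delta/32$. Le Cam's bound completes the proof. ∎

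### A.5 Proofs for Section 6

*Proof of Theorem 7.* The hypotheses imply $H/\log n\to\infty$ and $\gamma^{\lambda H}=n^{-F\lambda+o(1)}$ for fixed $\lambda$. Define
$$e^*=\inf_{\lambda>0}\{2F\lambda+e(\lambda)\}=\min\{1,\sqrt{8F/\kappa}\}.$$

**Lower bound.** In Proposition 1 we have $\Omega=n^{-F\lambda+o(1)}$. Optimizing over $\lambda$ gives the bound $n^{-e^*-o(1)}$.

**Upper bound in a known environment.** Fix $\delta>0$, and split time into the windows $((j-1)\delta H,\,j\delta H]$ for $j\le\lceil1/(F\delta)\rceil$. The remaining times have total weight at most $n^{-1+o(1)}$, and we discard them. Window $j$ has weight at most $n^{-F(j-1)\delta+o(1)}$.

Apply Proposition 2 to the normalized weights of that window, with $\lambda=j\delta$ and $1/K\ge e(j\delta)-\delta$. Its contribution to $J$ is estimated with MSE at most
$$n^{-2F(j-1)\delta-e(j\delta)+\delta+o(1)}\le n^{-e^*+(2F+1)\delta+o(1)}.$$
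The number of windows is fixed. Sum the estimates and let $\delta\downarrow0$.

**Unknown environment.** Estimate $p(\cdot\mid s,a)$ from each subject's first visit to $(s,a)$ within the first $S$ steps. By the strong Markov property, these visits give independent draws from that row. A subject supplies one with probability $\bar q(s,a)\ge\max_{j\le S}\bar p_j(s,a)$.

Every time-homogeneous chain on $S$ states satisfies
$$\mathbb P(s_t=s)\le t^S\sum_{j\le S}\mathbb P(s_j=s).$$
To see this, erase the loops from a path to $s$, leaving at most $S$ vertices. The original path is recovered by inserting at each vertex a closed walk of one of $t$ possible lengths. The closed walks of a given length at a given vertex have total probability at most one.

Apply this inequality to each subject and use Assumption 1 to get
$$\bar p_t^e(s,a)\le CC'S\,t^S\,\bar q(s,a).$$
All replays have length $T\le cH$. Repeating (7) with $\bar q$ in place of $\bar p_t$ gives $\mathbb E\Delta^2\le H^c/n$. When $H=n^{o(1)}$, this adds only $n^{-1+o(1)}$ to the MSE. ∎
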